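# Bounding the Cost of Global Constraints by Sparsifying Workflow Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace clustering, as introduced by Greco, Guzzo, Pontieri and Saccà, replaces a workflow having global constraints by a union of schemas, over the same activities, that have local constraints only. We ask how large this union must be.

For schemas with the usual AND/OR/XOR gateways and every fixed $\varepsilon>0$, we show that $O(n)$ constraints of bounded length on a sequence of $n$ binary choices can force $2^{(1-\varepsilon)n}$ schemas, nearly one per trace. For schemas with arbitrary thresholds, we show that $k$ constraints of length $O(\log\log k)$ on the order of concurrent activities can force $2^{k/\mathrm{polylog}\,k}$ schemas. Both bounds allow cyclic control flow graphs.

The main tool is a sparsification theorem for degree-constrained subgraphs. It shows that a large part of the relevant behavior of any schema has a description of nearly linear size.

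**Keywords:** Process Mining, Trace Clustering, Global Constraints, Sparsification.

## 1 Introduction and Overview of the Results

A control flow graph tells each activity which neighbors it must wait for and which it may activate. Many business rules do not have this form. In handling an order, for instance, a company may decide in turn whether the customer is new, whether an external supplier is needed, and whether to ship by express mail. A rule such as "no express shipment for a new customer served by an external supplier" ties the three decisions together.

Greco et al. [2, 3] proposed to discover such *global constraints* without ever writing them down. They cluster the log and describe each cluster by an ordinary schema, so that the process becomes a union of variants. The rule above is absorbed by three variants: regular customers, orders served from stock, and ordinary shipments. Doing this for $k$ rules multiplies the cases. The approach therefore raises a question which, to our knowledge, has not been studied: *how many local schemas does it take to replace $k$ global constraints?*

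The product of the cases can be a gross overestimate, because a mined schema need not resemble the original control flow. It may add long-distance arcs, use exclusive forks as shared resources, and count by means of thresholds. We shall see that one schema can absorb any number of pairwise constraints between choices.

Earlier work does not settle the question. In process mining, the complexity of finding a small union has been studied [2, 3], and so has the repair of a single model with non-local dependencies [5]. In circuit complexity, exponential lower bounds are known for converting CNF to DNF [7], for unions of 2-CNFs [9], and for unions of CNFs of bounded width [4]. Schemas are outside these classes, since compliance with a schema involves a matching problem on a graph that may be dense.

Our proofs follow the plan of Impagliazzo, Paturi and Zane [4]: first sparsify, then count. Counting alone is too weak. A schema on $N$ activities carries about $N^2$ bits, far more than $O(N)$ short constraints do. Nor can one pass to a single sparse subgraph, since Ruzsa–Szemerédi graphs rule out matching sparsifiers with $N\,\mathrm{polylog}\,N$ edges [1]. We show that this obstacle disappears if one keeps only a suitable fraction of the traces. The results are as follows.

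- In Section 2 we define the cost of a set of constraints, give the easy upper bounds, and state two lower bounds. The first concerns AND/OR/XOR schemas and is tight up to a constant factor in the exponent. The second concerns all the schemas of [2]. It uses ordering constraints, loses a polylogarithmic factor in the exponent, and also covers approximate discovery.
- In Section 3 we prove the sparsification results. Theorem 3 is a statement about arbitrary bipartite graphs.
- In Section 4 we show that random constraints defeat all sparse descriptions at once, and deduce the lower bounds.

## 2 Formal Framework

Logarithms are to base 2, and $[q]=\{1,\dots,q\}$.

### 2.1 Schemas and Constraints

As in [2], a *schema* is a directed graph on a set of activities, with a start activity that has no incoming arc and final activities that have no outgoing arc. Each activity $v$ has thresholds
$$\mathtt{IN}(v)\le \mathit{InDegree}(v),\qquad \mathtt{OUT}_{min}(v)\le\mathtt{OUT}_{max}(v)\le \mathit{OutDegree}(v).$$
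They are positive, except for $\mathtt{IN}$ at the start and the two output thresholds at final activities. The graph may have cycles. There are no hidden or duplicated activities.

An *instance* is a connected subgraph, containing the start and a final activity, in which every node $v$ has at least $\mathtt{IN}(v)$ incoming arcs and between $\mathtt{OUT}_{min}(v)$ and $\mathtt{OUT}_{max}(v)$ outgoing arcs. The *traces* of the schema are the topological sorts of its instances. A *disjunctive schema* is a set of schemas, and its traces are those of its members. It is *$\sigma$-complete* for a set $L$ of traces if it admits at least $\sigma|L|$ of them.

In a *gateway schema*, every join is an *and-join* ($\mathtt{IN}=\mathit{InDegree}$) or an *or-join* ($\mathtt{IN}=1$). Every fork is *deterministic* (all arcs), *exclusive* (exactly one arc), or an *or-fork* (any nonempty set of arcs). When several types fit an activity, we fix one.

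**Lemma 1.** *A sequence $s$ of distinct activities of a schema, beginning with its start, is a trace if and only if:*

*(a) every $v$ in $s$ has at least $\mathtt{OUT}_{min}(v)$ successors later in $s$; and*

*(b) there is a set of arcs pointing forward in $s$ such that, for every $v$ in $s$, exactly $\mathtt{IN}(v)$ of them enter $v$ and at most $\mathtt{OUT}_{max}(v)$ leave $v$.*

*Proof.* An instance gives (a), and it gives (b) after surplus incoming arcs are deleted. Conversely, take the arcs of (b) and use (a) to raise each out-degree to $\mathtt{OUT}_{min}$ where needed. The result is acyclic and only the start lacks an incoming arc, so it is connected. By (a), the last activity is final. □

We use the prohibitive form of the global constraints of [2].

**Definition 1.** A *constraint* is a pair $\langle t,a\rangle$, where $t$ is a set of activities and $a\notin t$. Its *length* is $|t|$. A trace *violates* it if all activities of $t$ occur and $a$ occurs after them. □

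### 2.2 The Cost of Global Constraints

**Definition 2.** The *cost* of a set $\Gamma$ of constraints on a schema $W$ is the least size of a disjunctive schema whose traces are exactly the traces of $W$ that violate no member of $\Gamma$. The *gateway cost* is defined in the same way, using gateway schemas only. □

Two simple processes will suffice.

- The *choice process* $C_n$ has activities $s_0,\dots,s_n$ and, between $s_{i-1}$ and $s_i$, an exclusive choice of $x_i^0$ or $x_i^1$. We identify its traces with vectors $z\in\{0,1\}^n$.
- The *staged process* $S_{n,g}$ has activities $s_0,\dots,s_n$ and, between $s_{j-1}$ and $s_j$, a *stage* of $g+1$ mandatory concurrent activities $v_{j,1},\dots,v_{j,g},c_j$.

**Proposition 1.** *Any $k$ constraints of length at most $\ell$ on $C_n$ or $S_{n,g}$ have gateway cost at most $(\ell+1)^k$. On $C_n$, any set of constraints $\langle\{x_i^b\},x_j^c\rangle$ with $i<j$ has gateway cost at most 1.*

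*Proof.* On $C_n$, discard the constraints that cannot be violated. For each remaining one, choose one of its activities and delete it. On $S_{n,g}$, choose for each $\langle t,a\rangle$ a member of $t$ that must follow $a$. Each consistent choice gives a partial order, hence a schema with and-joins and deterministic forks.

For the last claim, add an arc from $x_i^{1-b}$ to $x_j^c$ for each constraint, and make every $x$-activity an and-join and an or-fork. Working backward from $s_n$, an instance contains every $s_i$ and exactly one alternative of each choice. The new and-joins enforce exactly the constraints. □

Thus a single gateway schema can express a 2-CNF. For longer constraints, the first bound of Proposition 1 has the right form.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\ell$ such that, for all large $n$, some set of at most $2^\ell n$ constraints of length at most $\ell$ on $C_n$ has the following property. Let $L$ be the set of traces of $C_n$ satisfying the constraints. Every union of gateway schemas that is $\sigma$-complete for $L$ and has no trace outside $L$ has at least $\sigma 2^{(1-\varepsilon)n}$ members.*

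So, for a sufficiently large constant length, the worst-case gateway cost of $k$ constraints on a choice process is $2^{\Theta(k)}$. The next theorem places no restriction on the schemas.

**Theorem 2.** *Fix $\varepsilon\in(0,1/4]$. For all large $n$ there are $g=O(\log\log n)$, a set $\Gamma$ of at most $n(\log n)^{O(1)}$ constraints of length $g/2$ on $S_{n,g}$, and a log $L$ of at least $4^n$ traces of $S_{n,g}$ satisfying $\Gamma$, such that the following holds. Let a disjunctive schema with $m$ members be $\sigma$-complete for $L$, with $\sigma>0$.*

1. *If none of its traces violates $\Gamma$, then $m\ge\sigma|L|^{1-2\varepsilon}\ge\sigma 2^n$.*
2. *If $m\le\sigma 2^{\varepsilon n/16}$, then at least $2^{\varepsilon n/16}|L|$ of its traces violate $\Gamma$.*

In particular, at most $k$ constraints can have cost $2^{k/\mathrm{polylog}\,k}$.

Both statements measure soundness on traces. In [2], an instance is considered sound as soon as one of its topological sorts is in the log. Theorem 1 also holds for perfect soundness in this weaker sense, as its proof shows. Theorem 2 needs the trace reading, since its constraints concern order only.

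Allowing cycles makes the lower bounds stronger. If the variants must be acyclic, a single constraint can already be expensive, for an elementary reason.

**Proposition 2.** *For even $n\ge 2$ there are an acyclic schema with $n+4$ activities and one constraint of length one whose replacement requires $\binom n{n/2}$ acyclic schemas.*

*Proof.* The start activates all of $a,b,p_1,\dots,p_n$, and the final activity is an and-join of $b,p_1,\dots,p_n$. Add the arcs $(a,p_i)$ and $(p_i,b)$, and make each $p_i$ an or-join and an or-fork. Put $\mathtt{OUT}_{min}(a)=n/2$, $\mathtt{OUT}_{max}(a)=n$ and $\mathtt{IN}(b)=n/2+1$. Then at least half of the $p_i$ follow $a$, and at least half precede $b$.

Under $\langle\{a\},b\rangle$, the inner part of a trace is $X\,b\,a\,Y$, where $X,Y$ is any split of the $p_i$ into halves. Consider an instance for this trace in a schema with no other kind of trace. It has paths from every member of $X$ to $b$, from $b$ to $a$, and from $a$ to every member of $Y$, since otherwise it has a forbidden topological sort. Two different splits in one schema would therefore give a cycle. □

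## 3 Sparsifying Workflow Schemas

Both sparsification results rest on the following lemma. Its use of a small fingerprint that determines a container goes back to Kleitman and Winston [6].

**Lemma 2.** *Let $(D_z)_{z\in Z}$ be a nonempty finite family of sets of size at most $w$, and let $s\ge1$. Suppose that at most $B^s$ sets of size at most $s$ are contained in some $D_z$. Then some set $H$ of size at most $2Bw$ contains $D_z$ for at least $|Z|/(2B^s)$ indices $z$.*

*Proof.* For a set $F$ contained in some $D_z$, put
$$Z_F=\{z: F\subseteq D_z\},\qquad H(F)=\{e: |Z_{F\cup\{e\}}|\ge |Z_F|/(2B)\}.$$
Then $F\subseteq H(F)$, and double counting gives $|H(F)|\le 2Bw$.

For each $z$, start from $F=\emptyset$. While $|F|<s$ and $D_z\not\subseteq H(F)$, add to $F$ an element of $D_z\setminus H(F)$. If $F$ reaches size $s$, then $|Z_F|<(2B)^{-s}|Z|$. This happens for at most $B^s(2B)^{-s}|Z|\le|Z|/2$ indices. The other indices stop with $D_z\subseteq H(F)$, and we take the most frequent such $F$. □

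### 3.1 Gateway Schemas

For a schema $W$ on the activities of $C_n$, let $Z(W)\subseteq\{0,1\}^n$ be the set of traces of $C_n$ that $W$ admits.

We use the sparsification lemma of [4] for width two: *for every $\delta>0$ there is $c$ such that every 2-CNF on $M$ variables is equivalent to a disjunction of at most $2^{\delta M}$ 2-CNFs, each with at most $cM$ clauses.*

**Lemma 3.** *For every $\varepsilon>0$ there is an integer $R$ such that, for large $n$, some class $\mathcal S$ of at most $n^{Rn}$ subsets of $\{0,1\}^n$ has the following property. For every gateway schema $W$ there is $T\in\mathcal S$ with $T\subseteq Z(W)$ and $|T|\ge2^{-\varepsilon n}|Z(W)|$.*

*Proof.* We include $\emptyset$ in $\mathcal S$ and assume $Z(W)\ne\emptyset$, so the start of $W$ is $s_0$. Put $N=3n+1$. Call an arc of $W$ *useful* if it points strictly forward in the order of $C_n$.

Introduce a Boolean variable $y_u$ for each exclusive fork $u$. The presence of an activity is a literal of $z$ or a constant, so the following conditions form a 2-CNF $\varphi(z,y)$.

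- Every present activity belongs to $W$.
- All arcs entering a present and-join, or leaving a present deterministic fork, are useful and have both ends present.
- For each exclusive fork $u$, at most one of the following holds: $y_u$, and the statements "$v$ is present" for the and-joins $v$ that are successors of $u$.

Take two copies of every useful arc, marked *in* and *out*. A *certificate* for $(z,y)$ is a set of marked arcs between present activities, consisting of one in-arc entering each present or-join and one out-arc leaving each present nondeterministic fork. At most $y_u$ of its in-arcs may leave an exclusive fork $u$. By Lemma 1, $z\in Z(W)$ exactly when $(z,y)$ satisfies $\varphi$ and has a certificate for some $y$.

Fix such a $y(z)$ for each $z\in Z(W)$. By [4], there is a 2-CNF $\psi$ with $O(n)$ clauses that implies $\varphi$ and is satisfied by a fraction at least $2^{-\varepsilon n/2}$ of the pairs $(z,y(z))$. Keep only these $z$.

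Give the marked arcs distinct powers of two as weights, and let $D_z$ be the lightest certificate for $(z,y(z))$. Then $|D_z|\le2N$.

We claim that a subset of some $D_z$ is determined by its multisets of marked tails and marked heads. Suppose that $F\subseteq D_z$ and $F'\subseteq D_{z'}$ have the same multisets and that $F'$ is lighter. The in-arcs of $D_z$ have distinct heads and its out-arcs have distinct tails, so $F'$ is disjoint from $D_z\setminus F$. Hence $(D_z\setminus F)\cup F'$ has the same marked degrees as $D_z$. It is a lighter certificate, a contradiction.

Let $s=\lceil\beta N\rceil$ for a constant $\beta\in(0,1)$. By the claim, the number of subsets of size at most $s$ is at most $\binom{2N+s}{s}^2\le B^s$, where $B=(3e/\beta)^2$. For small enough $\beta$ we have $2B^s\le2^{\varepsilon n/2}$. Lemma 2 then gives a set $H$ of $O(n)$ marked arcs that contains $D_z$ for at least $2^{-\varepsilon n}|Z(W)|$ of the retained $z$.

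Let $T$ consist of all $z$ such that, for some $y$, the pair $(z,y)$ satisfies $\psi$ and has a certificate inside $H$. Then $T\subseteq Z(W)$, and $T$ is large enough. It is determined by $\psi$, $H$ and the gateway types, hence by $O(n\log n)$ bits. □

### 3.2 Arbitrary Thresholds

With arbitrary thresholds, a single certificate may have quadratically many arcs. We first show that many certificates can be chosen close to one another, and then apply Lemma 2 to their differences.

**Theorem 3.** *Let $G$ be a bipartite graph with $\nu$ vertices, where $\nu$ is sufficiently large. Let $(f_z)_{z\in Z}$ be a nonempty finite family of edge sets of $G$ such that the degree of each vertex varies by at most $\log\nu$ over the family. Then there are disjoint edge sets $E_1$ and $H$, with $|H|\le\nu\log^{40}\nu$, such that for at least $2^{-\nu/\log\nu}|Z|$ indices $z$, some $f$ with $E_1\subseteq f\subseteq E_1\cup H$ has the same degrees as $f_z$.*

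*Proof.* We identify edge sets with their indicator functions.

*Step 1: potentials.* The isolation lemma [8] states that if the elements of an $M$-set receive independent uniform costs in $[2M]$, then any given nonempty family of subsets has a unique cheapest member with probability at least $1/2$. Hence there are integer edge costs $1\le c_e\le\nu^2/2$ such that, for at least half of the indices $z$, the cheapest edge set with the degrees of $f_z$ is unique. Keep these indices, and replace each $f_z$ by that set.

Fix $z$ and put $\gamma_e=2\nu c_e$. Orient each edge outside $f_z$ from left to right, with length $\gamma_e-1$. Orient each edge of $f_z$ from right to left, with length $-\gamma_e-1$. Switching along a simple directed cycle preserves degrees, so it raises the cost by at least 1. The cycle therefore has length at least $2\nu-\nu>0$.

Assign to each vertex the least length of a possibly empty path ending there, and change the sign of these numbers on the left side. The shortest-path inequalities show that the resulting integers $\pi^z$ satisfy
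$$uv\in f_z\iff \pi_u^z+\pi_v^z>\gamma_{uv}.\tag{1}$$
Each coordinate of $\pi^z$ ranges over a fixed set of at most $\nu^5$ values.

*Step 2: halving the diameter.* Put $p=1/(200\log^3\nu)$ and $\Delta_0=2^{14}(\log\nu)/p$. Suppose that any two sets of the current family differ in at most $\Delta\nu$ edges, where $\Delta\ge\Delta_0$. Fix a member $f_0$. Choose a vertex set $P$ by including each vertex independently with probability $p$, and put
$$X_u^z=\Big|\sum_{v\in P,\ uv\in G}\big(f_z(uv)-f_0(uv)\big)\Big|.$$
If $f_z$ and $f_0$ differ in $d_u$ edges at $u$, the inner sum has mean at most $p\log\nu$ in absolute value and variance at most $pd_u$. Since $\sum_u d_u\le2\Delta\nu$,
$$\mathbb E\sum_uX_u^z\le\nu\big(p\log\nu+\sqrt{2p\Delta}\big).$$

For each vertex $u$, order its neighbors $v$ by $\gamma_{uv}-\pi_v^z$, breaking ties in a fixed way. Call $P$ *good for $z$* if:

- $|P|\le8p\nu$;
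- $\sum_uX_u^z\le4\nu(p\log\nu+\sqrt{2p\Delta})$;
- every interval $J$ of each of these orders satisfies $|J|\le(2|J\cap P|+32\ln\nu)/p$.

By Markov's inequality, the first two conditions fail with probability at most $1/8$ and $1/4$. An interval can fail only if $p|J|>32\ln\nu$ and $|J\cap P|<p|J|/2$. By Chernoff's bound this has probability at most $\nu^{-4}$, and there are at most $\nu^3$ intervals.

So some $P$ is good for at least half of the family. Among those indices, keep the largest class with the same restriction of $\pi^z$ to $P$. This retains a fraction at least $\frac12\nu^{-40p\nu}$.

Let $z,z'$ be retained, with potentials $\pi,\pi'$. For $u$ on the left and $v$ on the right, define the hybrid $h(uv)$ to be 1 if $\pi'_u+\pi_v>\gamma_{uv}$ and 0 otherwise. Put
$$J_u=\{v:h(uv)\ne f_z(uv)\},\qquad J_v=\{u:h(uv)\ne f_{z'}(uv)\}.$$
By (1), $J_u$ is an interval of the order of $z$ at $u$, and $h-f_z$ has constant sign on it. For $v\in P$ we have $h(uv)=f_{z'}(uv)$. Therefore $|J_u\cap P|\le X_u^z+X_u^{z'}$. Symmetrically, $J_v$ is an interval of the order of $z'$ at $v$, and $|J_v\cap P|\le X_v^z+X_v^{z'}$.

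Wherever $f_z$ and $f_{z'}$ differ, one of them differs from $h$. Summing over all vertices gives
$$|f_z\triangle f_{z'}|\le\nu\Big(16\log\nu+16\sqrt{2\Delta/p}+\frac{32\ln\nu}{p}\Big)\le\frac{\Delta\nu}2.$$
Starting from $\Delta=\nu$, at most $\log\nu$ rounds bring the diameter down to at most $w=\lceil\Delta_0\nu\rceil$. The logarithm of the family size drops by at most
$$(\log\nu)(1+40p\nu\log\nu)=\log\nu+\frac{\nu}{5\log\nu}.$$

*Step 3: a common container.* Fix $f_0$ in the remaining family, and put $D_z=f_z\triangle f_0$ and $s=\lceil p\nu\rceil$.

For any vertex set $Q$, the restriction of $f_z$ to the induced graph $G[Q]$ is determined by its degrees in $G[Q]$. Indeed, if two different restrictions had equal degrees, we could replace one of them by the other at no extra cost, contradicting uniqueness in Step 1.

A subset of $D_z$ of size at most $s$ can thus be specified by:

- a set $Q$ of $2s$ vertices containing its endpoints;
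- the difference between the degree vectors of $f_z$ and $f_0$ in $G[Q]$, an integer vector of $\ell_1$-norm at most $2w$;
- a choice of at most $s$ among the at most $w$ edges of $D_z$ in $G[Q]$.

The number of such subsets is at most
$$\binom{\nu}{2s}\,4^{s}\binom{2w+2s}{2s}\Big(\frac{ew}s\Big)^s\le B^s,\qquad B=\Big(\frac{2ew}s\Big)^5=O(\log^{35}\nu).$$
Lemma 2 gives $H$ of size $O(\nu\log^{39}\nu)$, at a further logarithmic loss of $1+s\log B=o(\nu/\log\nu)$. Put $E_1=f_0\setminus H$. The total loss in the three steps is below $\nu/\log\nu$. □

We apply this to $S_{n,g}$, with $g$ even. A *candidate* is a trace obtained by choosing a set $X_j\subseteq[g]$ of size $g/2$ for each stage $j$. The stage executes the $v_{j,i}$ with $i\in X_j$ in increasing order, then $c_j$, and then the other $v_{j,i}$ in increasing order. With $q=\binom g{g/2}$, we identify the candidates with $[q]^n$. For schemas on these activities, $Z(W)$ denotes the set of candidates that $W$ admits.

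**Lemma 4.** *Let $N=n(g+2)+1$ be large and let $g\le\log N$. There is a class $\mathcal S$ of at most $2^{N\log^{42}N}$ subsets of $[q]^n$ with the following property. For every schema $W$ and every nonempty $Z\subseteq Z(W)$, some $T\in\mathcal S$ satisfies $T\subseteq Z(W)$ and $|T\cap Z|\ge2^{-3N/\log N}|Z|$.*

*Proof.* Call an arc of $W$ *inner* if its ends lie in the same stage. Every other arc points forward in all candidates or in none. Call it *outer* in the first case.

Form a bipartite graph with a left and a right copy of each activity and one edge for each outer arc. Add $N$ padding vertices on the right, adjacent to all left vertices.

For $z\in Z$, take an arc set as in Lemma 1(b). Raise the degree of each left vertex $u$ to $\mathtt{OUT}_{max}(u)$ with padding edges, dealing these to the padding vertices in one cyclic sequence. No edge is repeated, because $\mathtt{OUT}_{max}(u)\le N$. The number of padding edges is $\sum_u\mathtt{OUT}_{max}(u)-\sum_v\mathtt{IN}(v)$. So every vertex $x$, including the padding vertices, now has a degree $d(x)$ independent of $z$.

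Let $f_z$ be the result of removing the inner arcs. Its degrees vary by at most $g$, so Theorem 3 applies with $\nu=3N$ and gives $E_1$ and $H$. Let $T$ consist of the candidates for which:

- the number of forward inner arcs leaving each $v$ is at least $\mathtt{OUT}_{min}(v)$ minus the number of outer arcs leaving $v$; and
- some set of forward inner arcs and edges of $H$ has degree $d(x)-\deg_{E_1}(x)$ at every $x$.

The first condition is Lemma 1(a). The second yields Lemma 1(b) after $E_1$ is added and the padding is removed. Thus $T\subseteq Z(W)$, and $T$ contains all the indices retained by Theorem 3.

Finally, $T$ is determined by the inner arcs, $H$, and $O(N)$ integers of absolute value at most $N$. The possibly dense set $E_1$ enters only through its degrees. This is a description of $O(N\log^{41}N)$ bits. □

## 4 Dealing with Random Constraints

### 4.1 Constraints on Choices

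A *pattern* is a sequence of $\ell$ pairs $(i,b)\in[n]\times\{0,1\}$. It *matches* $z$ if $z_i=b$ for each of its pairs. A set with many constant coordinates avoids many patterns, so a direct union bound over $\mathcal S$ fails. We handle this by the conditioning technique of Raghavendra and Tan [10].

**Lemma 5.** *For every $\varepsilon\in(0,1)$ and integer $R\ge1$ there is $\ell$ such that the following holds for large $n$. For every class $\mathcal S$ of at most $n^{Rn}$ subsets of $\{0,1\}^n$ there are at most $2^\ell n$ patterns such that the set $L$ of vectors matched by none of them has size at least $2^{(1-\varepsilon)n}$ and contains no $T\in\mathcal S$ with $|T|\ge2^{\varepsilon n}$.*

*Proof.* Choose $\ell$ with $(\varepsilon/4)(1+\varepsilon/2)^\ell\ge\max\{32,\,6(R+1)\}$. Choose $\beta\in(0,1/2)$ with binary entropy at most $\varepsilon/4$.

We first claim that every $T$ with $|T|\ge2^{\varepsilon n}$ has a set $\Lambda_T$ of at least $(1+\varepsilon/2)n$ pairs such that a uniformly random pattern satisfies
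$$\Pr[\text{it lies in }\Lambda_T\text{ and matches no point of }T]\le n^{-1/3}.\tag{2}$$

Let $X$ be uniform on $T$, and let $I_1,I_2,\dots$ be independent uniform positions. Let $h_j$ be the conditional entropy of $X_{I_{j+1}}$ given the positions and $X_{I_1},\dots,X_{I_j}$. This sequence is nonincreasing and lies in $[0,1]$. So $h_j-h_{j+\ell}\le n^{-1/2}$ for some $j\le\ell\sqrt n$.

Condition on the first $j$ positions and their values. Consider the relative entropy of the joint law of the next $\ell$ coordinates with respect to the product of their marginals. By the chain rule, its expectation is
$$\sum_{r=0}^{\ell-1}(h_j-h_{j+r})\le\ell n^{-1/2}.$$
With probability at least $1/2$ over the conditioning, its average over the next $\ell$ positions is at most $2\ell n^{-1/2}$. With probability at least $3/4$, the conditioned set $T'\subseteq T$ has size at least $2^{-j-2}|T|$, which exceeds $2^{3\varepsilon n/4}$. Fix an outcome with both properties.

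Let $\Lambda_T$ contain the pairs $(i,b)$ for which $X_i=b$ has probability at least $\beta$ on $T'$. Every position contributes at least one pair. A position contributing only one has entropy at most $\varepsilon/4$, so by subadditivity at least $\varepsilon n/2$ positions contribute two.

A pattern in $\Lambda_T$ that matches no point of $T$ has joint probability 0 and product probability at least $\beta^\ell$. By Pinsker's inequality, the relative entropy at its positions is at least $\beta^{2\ell}$. By Markov's inequality, such tuples of positions form a fraction at most $2\ell\beta^{-2\ell}n^{-1/2}$. This proves (2).

Now draw $k=\lceil\varepsilon2^\ell n/4\rceil$ independent uniform patterns, and consider three events.

1. *Every set of at least $(1+\varepsilon/2)n$ pairs contains at least $3(R+1)n$ of the patterns.* For one such set the expected number is at least $\max\{32,6(R+1)\}\,n$. By Chernoff's bound, the event fails with probability at most $4^ne^{-4n}$.
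2. *For each $T\in\mathcal S$ with $|T|\ge 2^{\varepsilon n}$, fewer than $3(R+1)n$ patterns lie in $\Lambda_T$ and match no point of $T$.* By (2), this fails with probability at most $n^{Rn}2^kn^{-(R+1)n}=2^kn^{-n}$.
3. *$|L|\ge2^{(1-\varepsilon)n}$.* We have $\mathbb E|L|=2^n(1-2^{-\ell})^k\ge2^{n-\varepsilon n/2-1}$ and $|L|\le2^n$. So this holds with probability at least $2^{-\varepsilon n/2-2}$.

For large $n$ the last probability exceeds the sum of the two failure probabilities, so the three events can hold together. The first two imply that every large $T\in\mathcal S$ is matched by some pattern. □

**Proof of Theorem 1.** Apply Lemma 3 and then Lemma 5, both with $\varepsilon/3$. Discard patterns containing contradictory pairs. Turn each other pattern into $\langle t,a\rangle$, where $a$ is the last of its activities $x_i^b$ and $t$ consists of the others together with $s_0$. The traces of $C_n$ satisfying these constraints are exactly $L$.

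Every member $W$ of the union has $Z(W)\subseteq L$. This remains true if we only assume that each instance has some topological sort in $L$, because a trace of $C_n$ is determined by its set of activities. The set $T\subseteq Z(W)$ of Lemma 3 therefore has fewer than $2^{\varepsilon n/3}$ elements, and $|Z(W)|\le2^{2\varepsilon n/3}$. Covering $\sigma|L|\ge\sigma2^{(1-\varepsilon/3)n}$ traces takes at least $\sigma2^{(1-\varepsilon)n}$ members. □

### 4.2 Constraints on Order

Fix $\varepsilon\in(0,1/4]$, and let $g$ be the least even integer with $q=\binom g{g/2}\ge(\log n)^{88/\varepsilon}$. Then $q\le4(\log n)^{88/\varepsilon}$ and $g=O(\log\log n)$. Let $\mathcal S$ be the class of Lemma 4.

For each stage $j$ and each $X\subseteq[g]$ of size $g/2$, put the constraint $\langle\{v_{j,i}:i\in X\},c_j\rangle$ in $\Gamma$ independently with probability $1/2$. A candidate violates it exactly when $X_j=X$. Let $L$ be the set of candidates that violate no member of $\Gamma$.

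**Lemma 6.** *With probability tending to 1, we have $|L|\ge(q/4)^n$, and every $T\in\mathcal S$ with $|T|\ge q^{\varepsilon n}$ satisfies $|T\cap L|\le2^{-\varepsilon n/4}|T|$.*

*Proof.* By Chernoff's bound, some stage has fewer than $q/4$ permitted values with probability at most $ne^{-q/16}=o(1)$.

Fix $T$ with $|T|\ge q^{\varepsilon n}$, and put $r=\lceil\log^{43}n\rceil$. Draw $r$ independent uniform points of $T$, and let $U$ be the number of distinct pairs (stage, value) that they use. Then
$$\mathbb E_\Gamma\big(|T\cap L|/|T|\big)^r=\mathbb E\,2^{-U}.$$
Given the earlier points, at most $2^nr^nq^{\varepsilon n/2}$ candidates bring $\varepsilon n/2$ or fewer new pairs. Since $q^{\varepsilon/2}\ge4r$, they form a fraction at most $2^{-n}$ of $T$. Hence
$$\mathbb E\,2^{-U}\le(2^{-\varepsilon n/2}+2^{-n})^r\le2^{(1-\varepsilon n/2)r}.$$
By Markov's inequality, $T$ fails with probability at most $2^{(1-\varepsilon n/4)r}\le2^{-\varepsilon nr/8}$. Since $\log|\mathcal S|\le N\log^{42}N=o(nr)$, a union bound completes the proof. □

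**Proof of Theorem 2.** Fix $\Gamma$ as in Lemma 6. It has at most $nq$ members. For large $n$ we have $|L|\ge4^n$ and $3N/\log N\le\varepsilon n/16$.

For part 1, every member $W$ has $Z(W)\subseteq L$. If $Z(W)\neq\emptyset$, apply Lemma 4 with $Z=Z(W)$. The resulting $T$ lies in $L$, so Lemma 6 forces $|T|<q^{\varepsilon n}$. Thus
$$|Z(W)|\le2^{\varepsilon n/16}q^{\varepsilon n}\le(q/4)^{2\varepsilon n}\le|L|^{2\varepsilon},$$
and $m\ge\sigma|L|^{1-2\varepsilon}$.

For part 2, some member $W$ has $|Z(W)\cap L|\ge2^{-\varepsilon n/16}|L|$. Lemma 4, applied with $Z=Z(W)\cap L$, gives $T\subseteq Z(W)$ with
$$|T\cap L|\ge2^{-\varepsilon n/8}|L|\ge q^{\varepsilon n}.$$
By Lemma 6, $|T|\ge2^{\varepsilon n/4}|T\cap L|\ge2^{\varepsilon n/8}|L|$. Every member of $T\setminus L$ is a trace of $W$ that violates $\Gamma$, and there are at least $(2^{\varepsilon n/8}-1)|L|\ge2^{\varepsilon n/16}|L|$ of them. □

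## 5 Conclusions

Replacing global constraints by variants can take nearly one schema per trace, even when the constraints have a description of nearly linear size. The limitation lies in the disjunctive model itself, so it applies to every clustering algorithm, whatever its features and running time. Pairwise constraints between choices behave quite differently: they need no clustering at all.

Three problems remain open. We do not know whether the bound $2^{\Omega(k)}$ of Theorem 1 extends to arbitrary thresholds, for which we obtain only $2^{k/\mathrm{polylog}\,k}$, using ordering constraints. We do not know whether constraints of length two already have exponential gateway cost. Finally, our hard constraints are random, and explicit ones would be useful as benchmarks for trace clustering.
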